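# Optimal Kernel-Spectral Embedding of High-Dimensional Noisy Data: The Role of the Signal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the kernel matrix of $n$ noiseless samples, and of their spectral embedding, when the samples span an unknown $r$-dimensional subspace of $\mathbb R^p$ and are observed in noise. Let $\Theta$ be the total signal variance and $\sigma^2$ the noise variance per coordinate. Ding and Ma obtained the rate $\sigma/\sqrt\Theta+p\sigma^2/\Theta$. We give an algorithm that knows neither $r$ nor $\sigma$ and replaces the factor $p$ by $\sqrt r+r\sqrt{p/n}$ whenever $r<p$ and $r\le c_0n$. It needs no sparsity and no lower bound on the individual signal variances. For known $\sigma$, we prove that the minimax factor is $\min\{\sqrt p,\sqrt r+r\sqrt{p/n}\}$ for all $2\le r\le p$. For unknown $\sigma$, the algorithm is optimal throughout its range, while the factor $p$ is unavoidable if $r=p$ or $r\ge16n$. These bounds match up to logarithms. For known $\sigma$ and the mean bandwidth, they match up to constants.

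## 1. Introduction

Kernel-spectral methods represent a data set by the leading eigenvectors of a matrix of pairwise affinities. In high dimensions, noise from every coordinate enters these affinities, even when the nonlinear structure occupies few directions. This raises the question of how much signal is needed to recover the embedding that noiseless data would have produced.

We consider the model of Ding and Ma [7],
$$y_i=x_i+z_i\in\mathbb R^p,\qquad 1\le i\le n,\qquad p\asymp n^\eta,\quad 0<\eta<\infty .$$
The signals $x_i$ are typically sampled from a manifold. Their covariance $\Sigma$ has trace $\Theta$ and rank at most $r$, where $r$ may diverge. The noise has covariance $\sigma^2I$. With $D_{ij}=\|x_i-x_j\|^2$, the target is the noiseless kernel matrix
$$K^*=\big(f(\sqrt{D_{ij}/h})\big)_{i,j\le n},\qquad h=\mathsf H(D).$$
As in [7], the bandwidth $\mathsf H(D)$ is the $\omega$-percentile of $\{D_{ij}\}_{i<j}$, for a fixed $\omega\in(0,1)$. We also allow it to be their mean. Put
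$$\rho(d)=\frac{\sigma}{\sqrt\Theta}+\frac{d\,\sigma^2}{\Theta}.$$

The main theorem of [7] concerns the Gaussian kernel matrix $K$ built from the raw observations. If $p\sigma^2=o(\Theta)$, it gives $n^{-1}\|K-K^*\|\prec\rho(p)$, where $\prec$ denotes a high-probability bound up to arbitrarily small powers of $n$. It also bounds the squared sine between corresponding eigenvectors by $\rho(p)$ over the squared eigengap. Our goal is to find the smallest $d$ for which the rate $\rho(d)$ can be attained.

### 1.1 Some Related Works

El Karoui [9] showed that spherical noise shifts all squared distances by about $2p\sigma^2$. Ding and Wu [8] described how signal strength and bandwidth affect the resulting spectrum. Aishima [2] corrected the shift for fixed $n$ and rank-deficient kernel matrices. Landa, Coifman and Kluger [14], Landa and Cheng [13], and Li, Kluger and Landa [16] removed shifts that vary between observations. Their noise is more general than ours. Removing shifts, however, leaves the terms $z_i^\top z_j$, of size $\sigma^2\sqrt p$, in the distances.

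Another approach is to project the data first; see [10, 21] for projections by PCA. The closest result is that of Hu, Ding and Kang [12], who run the algorithm of [7] after selecting coordinates in a prescribed basis. They assume that $r$ is fixed and that the ordered coefficients of the signal directions decay like $j^{-1/q}$, with $0<q<2$. For $\Theta\asymp1$, their distance error in the low signal-to-noise regime is $\sigma+\sigma^{2-q}$. For fixed $r$ and $p=O(n)$, we obtain the rate $\sigma$ without sparsity. When $p\gg n$, sparsity can give consistency at signal strengths where our lower bounds exclude it for general signals.

The scale $\sigma^2\sqrt{p/n}$ is familiar from spiked models and linear spectral methods [1, 3, 5]. A distance kernel also involves the norms $\|x_i\|^2$, in which the contributions of undetectable directions add up. This produces an elbow like the one for quadratic functionals of sparse vectors [6].

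### 1.2 Overview of Main Results and Contributions

Write
$$d_r=\sqrt r+r\sqrt{p/n}.$$
For $r\ge2$ and the Gaussian kernel, we show that the minimax rate for estimating $n^{-1}K^*$ in operator norm is $\min\{1,\rho(d)\}$, up to logarithms, with $d$ as follows.

| Signal dimension | $\sigma$ known | $\sigma$ unknown | Bound in [7] |
|---|---|---|---|
| $r\le\sqrt n$, $r<p$ | $d_r$ | $d_r$ | $p$ |
| $\sqrt n<r\le c_0n$, $r<p$ | $\sqrt p$ | $r\sqrt{p/n}$ | $p$ |
| $r\ge16n$ or $r=p$ | $\sqrt p$ | $p$ | $p$ |

In the remaining window $c_0n<r<16n$, the answer for known $\sigma$ is $\sqrt p$. For unknown $\sigma$ we only place it between the orders $\sqrt{np}$ and $p$, which settles it when $p=O(n)$.

- The factor $d_r$ is attained by a data-adaptive algorithm. For bounded $r$ and $p\asymp n$, the required signal falls from $\Theta\gg n\sigma^2$ to $\Theta\gg\sigma^2$, with an extra $\log^2n$ for the percentile bandwidth.
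- The lower bounds hold for all estimators. For known $\sigma$, they hold even for the leading eigenvector alone.
- The embedding converges uniformly over the sample points, and the operator-norm bound extends to all bounded Hölder kernels.

### 1.3 Organization and Notation

Section 2 gives the algorithm and Section 3 the theorems. Appendices A and B contain the proofs, and Appendix C discusses what is left open.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator (or Euclidean), Frobenius and nuclear norms, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The $\omega$-percentile is the $\lceil\omega\binom n2\rceil$-th smallest value. Constants $c,C$ do not depend on $n,r,\Sigma$ or $\sigma$, and $n$ is always sufficiently large. "With high probability" means with probability at least $1-n^{-\upsilon}$ for any fixed $\upsilon$, on which the constants may depend.

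## 2. Kernel-Spectral Embedding with Corrected Distances

### 2.1 Data-Adaptive Embedding Algorithm

Fix a large constant $\mathsf b$. Set $m=\lfloor n/6\rfloor$ if $\mathsf b^2p\le\lfloor n/6\rfloor$, and $m=\min\{\lfloor n/6\rfloor,\lfloor p/\mathsf b^2\rfloor\}$ otherwise. Let
$$N=\min\{m,p\},\qquad M=\max\{m,p\},\qquad \varepsilon=\mathsf b\sqrt{N/M}.$$
These choices ensure that $m\asymp n$ and $\varepsilon\le1$.

**Algorithm 1.**

1. **Spectral filter.** Split the sample into three folds of nearly equal size. In each fold choose $m$ disjoint pairs, and let $W\in\mathbb R^{m\times p}$ have the corresponding rows $(y_i-y_j)/\sqrt2$. Let $\ell_1\ge\dots\ge\ell_N$ be its squared singular values and $o_k$ its right singular vectors. Set
$$\hat\sigma^2=\frac{\ell_N}{M},\qquad A=\sum_{k:\,\ell_k>(1+\varepsilon)\ell_N}\alpha_k\,o_ko_k^\top,\qquad \alpha_k=\begin{cases}1,&p<m,\\ \ell_k/(\ell_k-\ell_N),&p>m.\end{cases}$$

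2. **Distance correction.** For $i\ne j$, take $(A,\hat\sigma)$ from the first fold containing neither index, and set
$$\hat D_{ij}=\big[(y_i-y_j)^\top A(y_i-y_j)-2\hat\sigma^2\operatorname{tr}A\big]_+,\qquad \hat D_{ii}=0 .$$

3. **Spectral embedding.** Put $\hat h=\mathsf H(\hat D)$ and $\hat K=\big(f((\hat D_{ij}/\hat h)^{1/2})\big)$, with $\hat K=0$ if $\hat h=0$. Output the desired vectors $\lambda_ku_k$, where $(\lambda_k,u_k)$ are the eigenpairs of $n^{-1}\hat K$ in decreasing order.

### 2.2 Comparison with Existing Methods

Taking $A=I$ and $\hat\sigma=0$ gives the algorithm of [7], which we call the *uncorrected version*. Taking $A=I$ and $\hat\sigma=\sigma$ gives the *shifted version*, the correction suggested by [9].

The weights $\alpha_k$ are a form of the noise-reduction rescaling of Yata and Aoshima [22]. When $p\gg n$, sample principal directions can be almost orthogonal to the signal space. An unweighted projection then loses most of each distance, and the weights restore it.

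## 3. Theoretical Properties: Rates and Optimality

### 3.1 Model Assumptions

**Assumption 1.** For a fixed constant $\kappa$, the following hold.

1. The $x_i$ are i.i.d., $\operatorname{rank}\Sigma\le r$, $\Theta>0$, and $\|a^\top(x_i-\mathbb Ex_i)\|_{\psi_2}\le\kappa(a^\top\Sigma a)^{1/2}$ for all $a$.
2. $\mathbb P(\|x_i-a\|\le t\sqrt\Theta)\le\kappa t$ for all $a\in\mathbb R^p$ and $t>0$.
3. The $z_i$ are i.i.d. and independent of the signals. In some orthonormal basis their coordinates are independent and centred, with variance $\sigma^2>0$ and $\psi_2$-norm at most $\kappa\sigma$.

The proofs in [7] use independent principal coordinates whose standardized versions $\xi_k$ are sub-Gaussian with bounded densities. These conditions imply the first two above. For the second, let $w_k$ be the fraction of $\Theta$ in coordinate $k$. Markov's and Jensen's inequalities give
$$\mathbb P\Big(\sum_kw_k(\xi_k-a_k)^2\le t^2\Big)\le e\prod_k\big(\mathbb Ee^{-(\xi_k-a_k)^2/t^2}\big)^{w_k}\le Ct .$$
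We do not require independent coordinates. Thus a bounded density on a fixed compact curved manifold, at any scale, is also covered.

From now on, $\mathsf b$ is large enough in terms of $\kappa$, and $c_0>0$ is a constant with $c_0n\le m/\mathsf b^2$. Until Theorem 5, the kernel is $f(x)=e^{-x^2}$. Statements apply to both bandwidth rules unless one is named.

### 3.2 Spectral Convergence to Noiseless Kernel Matrix

Let $(\mu_k,v_k)$ be the ordered eigenpairs of $n^{-1}K^*$. Put $\Delta_k=\min_{l\ne k}|\mu_k-\mu_l|$ and $\mathcal E=n^{-1}\|\hat K-K^*\|$.

**Theorem 1.** Suppose Assumption 1 holds, $r<p$ and $r\le c_0n$. Let $\rho=\rho(d_r)$. Then Algorithm 1 satisfies the following.

1. (Eigenvalue convergence) With high probability,
$$\max_k|\lambda_k-\mu_k|\le\mathcal E\le\max_{i,j}|\hat K_{ij}-K^*_{ij}|\le C\rho\log n .$$
For the mean bandwidth, $\mathbb P(\mathcal E>Ct\rho)\le e^{-t}+Ce^{-c\min\{n,p\}}$ for all $t\ge1$.

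2. (Eigenvector convergence) Choose signs so that $u_k^\top v_k\ge0$. With high probability, for all $k$ with $\Delta_k>0$,
$$1-\langle u_k,v_k\rangle^2\le\frac{4\mathcal E^2}{\Delta_k^2}\le\frac{C\rho^2\log^2n}{\Delta_k^2},\qquad \sqrt n\,\|\lambda_ku_k-\mu_kv_k\|_\infty\le\frac{C\rho\log n}{\Delta_k}.$$

For every $r\le p$, the same statements hold for the shifted version with $\rho=\rho(\sqrt p)$, and for the uncorrected version with $\rho=\rho(p)$.

In the range of the theorem, $d_r\le2p$, and $d_r=o(p)$ whenever $r=o(\sqrt{np})$. For example, the first simulation design of [7] has $p\asymp n$, $r\le3$ and $\Theta/\sigma^2\asymp n^{4/3}$. There the matrix rate improves from $n^{-1/3}$ to $n^{-2/3}$.

The square in the eigenvector bound comes from the Davis–Kahan theorem in the form of [23], which allows vanishing gaps. For gaps of order one, this gain was noted in [7].

### 3.3 Minimax Optimality and Phase Transitions

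Let $\mathcal P(r,s)$ be the set of models that satisfy Assumption 1, have Gaussian noise, and have $\Theta\ge s\sigma^2$. Here $\kappa$ is at least a suitable absolute constant. Put
$$\rho_s(d)=\min\{1,\ s^{-1/2}+d/s\}.$$
The infima below range over all functions of the observations.

**Theorem 2 (known noise level).** Let $2\le r\le p$, $s>0$ and $d^\circ=\min\{\sqrt p,d_r\}$. Fix $\sigma$, and take suprema over the models in $\mathcal P(r,s)$ with this noise level. Then
$$\inf_{\tilde K}\sup\mathbb P\big(n^{-1}\|\tilde K-K^*\|\ge c\rho_s(d^\circ)\big)\ge\tfrac34,\qquad \inf_{\tilde v}\sup\mathbb P\big(\min_\pm\|\tilde v\pm v_1\|\ge c\rho_s(d^\circ)\big)\ge\tfrac34 .$$
The models used in the proof have $\Delta_1\ge c$ with high probability.

**Theorem 3 (unknown noise level).** Let $2\le r\le p$ and $s>0$. Put $d^\bullet=p$ if $r=p$ or $r\ge16n$, and $d^\bullet=\min\{p,d_r\}$ otherwise. Then
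$$\inf_{\tilde K}\sup_{\mathcal P(r,s)}\mathbb P\Big(n^{-1}\|\tilde K-K^*\|\ge\frac{c\rho_s(d^\bullet)}{\log^3n}\Big)\ge\tfrac13 .$$

Theorems 1–3 give the table in Section 1.2. For known $\sigma$, use Algorithm 1 if $r\le\sqrt n$ and $r<p$, and use the shifted version otherwise. With the mean bandwidth, the upper and lower bounds then agree up to constants. In particular, uniformly consistent estimation is possible if and only if $s/d^\circ\to\infty$.

The rates have a simple interpretation. A direction with variance well below $\sigma^2\sqrt{p/n}$ cannot be located, yet $r$ such directions together contribute order $r\sigma^2\sqrt{p/n}$ to a squared distance. Once this exceeds $\sigma^2\sqrt p$, that is, once $r>\sqrt n$, the contribution can be read from the raw distances, provided $\sigma$ is known.

Ding and Ma expected the condition $p\sigma^2=o(\Theta)$ to be necessary for their matrix. Theorem 3 shows that, up to logarithms, every method needs it if $\sigma$ is unknown and $r=p$ or $r\ge16n$. Theorem 1 shows how far it can be relaxed for smaller $r$.

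### 3.4 Population Integral Operator and General Kernel Functions

In this subsection, $\hat K$ and $\rho$ are as in any of the three cases of Theorem 1. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of the integral operator with kernel $e^{-\|x-x'\|^2/h}$ under the law of $x_1$. Let $\mathsf r_k=\inf_{l\neq k}|\gamma_k-\gamma_l|$.

**Corollary 4.** With high probability,
$$\max_{k\le n}|\lambda_k-\gamma_k|\le C\big(\rho\log n+\sqrt{\log n/n}\big).$$
If $\mathsf r_k\ge C\sqrt{\log n/n}$, then part 2 of Theorem 1 holds with $\mathsf r_k/2$ in place of $\Delta_k$.

**Theorem 5.** Let $f$ be bounded and Hölder continuous with exponent $\tau\in(0,1]$. Then, with high probability,
$$n^{-1}\|\hat K-K^*\|\le C\big\{(\rho+\sqrt\rho/n)\log^2n\big\}^\tau .$$

The term $\sqrt\rho/n$ can be dropped when $\rho\ge n^{-2}$. For the Laplacian kernel, the rate is then $\rho(d_r)$ up to logarithms, compared with $\rho(p)^{1/2}$ in [7].

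### 3.5 Proof Strategy and Novelty

The upper bound does not estimate the signal subspace, which may be impossible. Instead we show that $\Sigma^{1/2}(A-I)\Sigma^{1/2}$ is small in nuclear norm while $A$ has small Frobenius norm. An algebraic identity gives this without any eigengap of $\Sigma$.

For Theorem 2, each observation receives its own amount of energy in a hidden random subspace. A conditional form of the second-moment method for spiked models (see [18]) shows that the data carry bounded information per observation about these amounts. An accurate leading eigenvector would reveal more than that.

Theorem 3 uses the duality between polynomial approximation and moment matching [4, 15]. We interpolate continuously between isotropic noise and a Poisson collection of weak signal directions. When $r\ge16n$, the exchange is concealed by the sampling fluctuation of the signal itself, which yields the factor $p$.

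## Appendix A. Preliminary Results

### A.1 Standard Facts

**(F1)** [20, Theorem 4.6.1] Let $\Xi\in\mathbb R^{m\times k}$ have independent, centred, isotropic, sub-Gaussian rows, and let $k\le l\le m$. Then $\|m^{-1}\Xi^\top\Xi-I\|\le C\sqrt{l/m}$ with probability at least $1-2e^{-l}$. The constant depends only on the sub-Gaussian norm.

**(F2)** (Hanson–Wright [20, Theorem 6.2.1]) If $z$ has independent, centred, unit-variance, sub-Gaussian coordinates, then $\|z^\top Az-\operatorname{tr}A\|_{L^q}\le Cq\|A\|_F$ for $q\ge2$.

**(F3)** [23, Corollary 1] Suppose the $k$-th eigenvalue of a symmetric matrix $S$ is at distance $\Delta>0$ from the others. Let $v,u$ be the $k$-th unit eigenvectors of $S$ and of a symmetric matrix $S+E$, with $u^\top v\ge0$. Then $1-\langle u,v\rangle^2\le4\|E\|^2/\Delta^2$ and $\|u-v\|\le2^{3/2}\|E\|/\Delta$.

**(F4)** By data processing, every event $\mathcal A$ satisfies $\mathbb P(\mathcal A)\log(1/\mathbb Q(\mathcal A))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$.

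**(F5)** If $\theta$ is uniform on the unit sphere of $\mathbb R^k$, then $\mathbb E\theta_1^{2j}=(1/2)_j/(k/2)_j\le(2j-1)!!/k^j$, where $(\cdot)_j$ is the rising factorial. Hence $\mathbb Ee^{a^\top\theta}\le e^{\|a\|^2/(2k)}$.

**(F6)** In $L^2(N(0,I))$, the likelihood ratios of $N(a,I)$ and $N(a',I)$ have inner product $e^{a^\top a'}$. For unit vectors $\theta,\theta'$ and $z,z'\in[0,1)$, those of $N(0,I-z\theta\theta^\top)$ and $N(0,I-z'\theta'\theta'^\top)$ have inner product $(1-zz'\langle\theta,\theta'\rangle^2)^{-1/2}$.

### A.2 Concentration Inequalities

**Lemma A.1.** Let $x$ be centred and satisfy Assumption 1(1), and let $z$ satisfy Assumption 1(3) with $\sigma=1$. For deterministic symmetric $A$ and $q\ge2$,
$$\big\|(x+z)^\top A(x+z)-\operatorname{tr}A-\|x\|^2\big\|_{L^q}\le Cq\big(\|\Sigma^{1/2}(A-I)\Sigma^{1/2}\|_*+\|A\Sigma^{1/2}\|_F+\|A\|_F\big).$$

*Proof.* Write $x=\Sigma^{1/2}\xi$, where $\xi$ lies in the range of $\Sigma$ and has sub-Gaussian norm at most $\kappa$. For symmetric $B$, diagonalize $\Sigma^{1/2}B\Sigma^{1/2}$ and apply the triangle inequality. This gives
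$$\|x^\top Bx\|_{L^q}\le Cq\|\Sigma^{1/2}B\Sigma^{1/2}\|_* .\tag{1}$$
The variable in the lemma equals $x^\top(A-I)x+2x^\top Az+(z^\top Az-\operatorname{tr}A)$. Use (1) for the first term and (F2) for the last. For the middle term, conditioning on $x$ and using (1) with $B=A^2$ gives
$$\|x^\top Az\|_{L^q}\le C\sqrt q\,\big\|\|Ax\|\big\|_{L^q}\le Cq\|A\Sigma^{1/2}\|_F .\qquad\square$$

**Lemma A.2.** Under Assumption 1, $\mathbb P(h<c\Theta)\le e^{-cn}$, and $\max_{i,j}D_{ij}\le C\Theta\log n$ with high probability.

*Proof.* The fraction of pairs with $D_{ij}\le(\omega/2\kappa)^2\Theta$ has mean at most $\omega/2$. By Hoeffding's inequality for U-statistics [11], it reaches $\omega$ with probability at most $\exp(-\lfloor n/2\rfloor\omega^2/2)$. This treats the percentile. The mean is at least half the median, so it is covered too. The second claim follows from (1) with $B=I$ and $q\asymp\log n$. $\square$

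The next comparison is classical [17].

**Lemma A.3.** If $O$ is a Haar orthogonal $k\times k$ matrix, then $\mathbb Ee^{\operatorname{tr}(OB)}\le\exp(3\|B\|_F^2/(2k))$ for every $k\times k$ matrix $B$.

*Proof.* Let $\Gamma=O|\Gamma|$ be the polar decomposition of a standard Gaussian $k\times k$ matrix. The factors are independent, $O$ is Haar, and $\mathbb E|\Gamma|=\gamma I$ for a scalar $\gamma$. Since $\mathbb E\operatorname{tr}|\Gamma|^2=k^2$ and $\mathbb E\operatorname{tr}|\Gamma|^4\le3k^3$, Hölder's inequality gives $\gamma^2\ge k/3$. Now apply Jensen's inequality to $O=\mathbb E(\Gamma\mid O)/\gamma$. $\square$

### A.3 Stability of the Kernel Matrix

Both bandwidth rules are 1-Lipschitz in the maximum norm and commute with adding a constant to all off-diagonal distances. Moreover, for $D,D'\ge0$ and $h,h'>0$,
$$|e^{-D'/h'}-e^{-D/h}|\le\frac{|D'-D|+2|h'-h|}{h}.\tag{2}$$
This is trivial if $|h'-h|>h/2$. Otherwise it follows because $e^{-D/h}$ is $h^{-1}$-Lipschitz in $D$ and 1-Lipschitz in $\log h$.

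## Appendix B. Proof of Main Theoretical Results

### B.1 Convergence to Noiseless Kernel Matrix: Proof of Theorem 1

By scale invariance, assume $\sigma=1$.

**Lemma B.1.** Let $r<p$ and $r\le c_0n$. In each fold, with probability at least $1-Ce^{-c\min\{n,p\}}$,
$$\|\Sigma^{1/2}(A-I)\Sigma^{1/2}\|_*+|\hat\sigma^2-1|\operatorname{tr}A\le Cr\sqrt{p/n},$$
$$\|A\|_F^2\le Cr(1+p/n),\qquad \|A\Sigma^{1/2}\|_F^2\le\Theta+Crp/n .$$

*Proof.* Write $W=X+Z$ for the signal and noise parts. Their rows are centred and satisfy parts 1 and 3 of Assumption 1, with $\sqrt2\kappa$ in place of $\kappa$.

*Case $p<m$.* Since $\mathsf b$ is large, (F1) gives, with the stated probability,
$$(1-\varepsilon/8)(\Sigma+I)\preceq m^{-1}W^\top W\preceq(1+\varepsilon/8)(\Sigma+I).$$
Thus $|\ell_k/m-1|\le\varepsilon/8$ for all $k>r$, including $k=p$. As $(1+\varepsilon)(1-\varepsilon/8)\ge1+\varepsilon/8$, the projection $A$ has rank at most $r$. A unit vector $v\in\ker A$ satisfies $v^\top W^\top Wv\le(1+\varepsilon)\ell_p$, so
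$$1+v^\top\Sigma v\le\frac{(1+\varepsilon)(1+\varepsilon/8)}{1-\varepsilon/8}\le1+2\varepsilon .$$
Hence $\|\Sigma^{1/2}(I-A)\Sigma^{1/2}\|=\|(I-A)\Sigma(I-A)\|\le2\varepsilon$, and the nuclear norm is at most $2r\varepsilon$. Also $|\hat\sigma^2-1|\operatorname{tr}A\le r\varepsilon$, $\|A\|_F^2\le r$ and $\|A\Sigma^{1/2}\|_F^2\le\Theta$. Since $\varepsilon\le C\sqrt{p/n}$, the claims follow.

*Case $p>m$.* Let $P$ project onto the range of $\Sigma$, and put $V=WP$ and $G=VV^\top$. Then $WW^\top=G+Z(I-P)Z^\top$.

Applying (F1) to $Z^\top$, in the basis of Assumption 1(3), gives $\|ZZ^\top-pI\|\le C\sqrt{mp}$. Applying it to $ZP$ gives $\|ZP\|^2\le Cm$. Finally, apply it to the whitened rows of $V$ with $l=m/\mathsf b^2\ge r$. With the stated probability we obtain
$$\|Z(I-P)Z^\top-pI\|\le\varepsilon p/8,\qquad V^\top V\succeq\tfrac m2(\Sigma+P).\tag{3}$$
By Weyl's inequality, $|\ell_k/p-1|\le\varepsilon/8$ for $k>r$. As before, at most $r$ indices are retained. Their weights are at most $1+1/\varepsilon\le2/\varepsilon$. Therefore
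$$\|A\|_F^2\le4r/\varepsilon^2\le Crp/n,\qquad |\hat\sigma^2-1|\operatorname{tr}A\le r\le Cr\sqrt{p/n}.$$

Put $H=WW^\top-\ell_mI=G+E$. Then $H\succeq0$ and $\|E\|\le\varepsilon p/4$. Let $\Pi$ be the spectral projection of $H$ for $(\varepsilon\ell_m,\infty)$. Let $H^\dagger$ invert $H$ on the range of $\Pi$ and vanish on its orthogonal complement. We have
$$A=W^\top H^\dagger W,\qquad \|H^\dagger E\|\le1,\qquad \|H^\dagger G\|=\|\Pi-H^\dagger E\|\le2 .$$
Since $VW^\top=G=H-E$,
$$V(A-I)V^\top=GH^\dagger G-G=-(I-\Pi)H+E-E\Pi-\Pi E+EH^\dagger E .$$
The right side has norm at most $\varepsilon\ell_m+4\|E\|\le3\varepsilon p$.

Let $T=\Sigma^{1/2}V^+$, where $V^+$ is the pseudoinverse. By (3), $\Sigma^{1/2}=TV$ and $\|T\|^2\le2/m$. As the rank is at most $r$,
$$\|\Sigma^{1/2}(A-I)\Sigma^{1/2}\|_*\le6r\varepsilon p/m\le Cr\sqrt{p/n}.$$
Finally, $A^2=A+\ell_mW^\top(H^\dagger)^2W$ and $W\Sigma^{1/2}=GT^\top$. Therefore
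$$\|A\Sigma^{1/2}\|_F^2=\operatorname{tr}(\Sigma^{1/2}A\Sigma^{1/2})+\ell_m\|H^\dagger GT^\top\|_F^2\le\Theta+Cr\sqrt{p/n}+Crp/m .$$
This proves the last claim, because $p/n\ge c$ in the present case. $\square$

*Eigenvalue convergence.* Let $e_{ij}=\hat D_{ij}-D_{ij}$, and let $\mathcal G$ be the event that the bounds of Lemma B.1 hold in all three folds. Condition on the fold used for the pair $(i,j)$, and apply Lemma A.1 to $(x_i-x_j)/\sqrt2$ and $(z_i-z_j)/\sqrt2$. The event $\mathcal G$ is contained in the good event of that fold, and taking a positive part cannot increase the error. Hence
$$\|e_{ij}\mathbf 1_{\mathcal G}\|_{L^q}\le Cq(\sqrt\Theta+d_r)=Cq\Theta\rho,\qquad q\ge2 .\tag{4}$$
For the two versions with $A=I$, Lemma A.1 gives (4) directly, with $\sqrt p$ or $p$ in place of $d_r$ and with no exceptional event.

Taking $q\asymp\log n$ and a union bound shows that, with high probability,
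$$|\hat h-h|\le\max_{i,j}|e_{ij}|\le C\Theta\rho\log n .\tag{5}$$
Now (2) and Lemma A.2 give the entrywise bound. The bound (2) on $|\hat K_{ij}-K^*_{ij}|$ also holds, trivially, when $\hat h=0$. Weyl's inequality gives the eigenvalue bound.

For the mean bandwidth, let $\bar e^2$ be the average of $e_{ij}^2$ over $i<j$. Then $|\hat h-h|\le\bar e$, so (2) yields $\mathcal E\le n^{-1}\|\hat K-K^*\|_F\le3\bar e/h$. By Minkowski's inequality, $\bar e$ also satisfies (4). Markov's inequality with $q=2t$ and Lemma A.2 complete part 1.

*Eigenvector convergence.* The first bound follows from (F3). For the second, write
$$n(\lambda_ku_k-\mu_kv_k)=(\hat K-K^*)u_k+K^*(u_k-v_k).$$
The Cauchy–Schwarz inequality in each row gives
$$\sqrt n\|\lambda_ku_k-\mu_kv_k\|_\infty\le\max_{i,j}|\hat K_{ij}-K^*_{ij}|+\|u_k-v_k\|.$$
Conclude by (F3) and $\Delta_k\le1$. $\square$

### B.2 Known Noise Level: Proof of Theorem 2

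By scale invariance, take $\sigma^2=1/(12s)$. Let $\mathbf e$ be the first coordinate vector, and let $1\le k\le r-1$. Take independent variables $w_i,\zeta_i$ uniform on $[0,1]$ and $g_i$ uniform on the unit sphere of $\mathbb R^k$. Let $U\in\mathbb R^{p\times k}$ have orthonormal columns orthogonal to $\mathbf e$; it is either fixed or drawn independently. For $0<\delta\le1$, consider
$$\text{(a)}\quad x_i=(w_i+\delta\zeta_i)\mathbf e,\qquad\qquad\text{(b)}\quad x_i=w_i\mathbf e+\sqrt{\delta\zeta_i}\,Ug_i .$$

For each $U$, these models belong to $\mathcal P(r,s)$. Indeed, $1/12\le\Theta\le1$, Assumption 1(1) follows from (F5), and Assumption 1(2) holds because the first coordinate has a bounded density. Let $Q_w$ be the law of the data $Y$ given $w$ when $\delta=0$.

**Lemma B.2.** There is a constant $\delta_0>0$ with the following property. In either model, suppose that $\delta\le\delta_0$ and
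$$\mathbb E\,\mathrm{KL}(P_{Y\mid w,\zeta}\,\|\,Q_w)\le n .\tag{6}$$
Then $\Delta_1\ge c$ with high probability, and every estimator satisfies
$$\mathbb P\big(\min_\pm\|\tilde v\pm v_1\|\le\delta_0\delta\big)\le\tfrac1{10}+o(1).$$

*Proof.* The constants $c,C$ in this proof do not depend on $\delta_0$.

*Step 1: the unperturbed matrix.* A superscript $0$ denotes quantities computed from the points $w_i\mathbf e$. Let $J=\{i:w_i\le c_1\}$, where $c_1$ is a small constant chosen in Step 2. We work on the event
$$\Omega=\Big\{h^0\ge c,\quad n^{-1}\sum_iw_i\ge1/3,\quad |J|\ge c_1n/2\Big\},$$
which depends only on $w$ and has high probability.

The entries of $K^0$ lie in $[c,1]$. The leading eigenpair of $n^{-1}K^0$ therefore satisfies $\mu^0\asymp1$ and $\sqrt nv_i^0\asymp1$. For $u=(v_i^0\theta_i)_i$ orthogonal to $v^0$,
$$\mu^0\|u\|^2-\frac{u^\top K^0u}n=\frac1{2n}\sum_{i,j}K^0_{ij}v^0_iv^0_j(\theta_i-\theta_j)^2\ge c\sum_{i,j}(v^0_iv^0_j)^2(\theta_i-\theta_j)^2=2c\|u\|^2 .$$
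So the leading eigengap of $n^{-1}K^0$ is at least $c$.

In both models $|D_{ij}-D_{ij}^0|\le4\delta$, and hence $|h-h^0|\le4\delta$ and $|K^*_{ij}-K^0_{ij}|\le C\delta$. For small $\delta_0$ it follows that $\Delta_1\ge c$. Take $v_1$ positive, and put $a=\sqrt nv_1/\mu_1$ and $a^0=\sqrt nv^0/\mu^0$. By (F3) and Weyl's inequality, $\|a-a^0\|\le C\delta\sqrt n$.

*Step 2: linearization.* In model (a), set $\chi(t)=2t$ and $\pi_{ij}=0$. In model (b), set $\chi(t)=1$ and $\pi_{ij}=-2\sqrt{\zeta_i\zeta_j}\,g_i^\top g_j$. For all $i,j$,
$$D_{ij}-D^0_{ij}=\delta\{\zeta_i\chi(w_i-w_j)+\zeta_j\chi(w_j-w_i)+\pi_{ij}\}+O(\delta^2),$$
$$K^*_{ij}-K^0_{ij}=K^0_{ij}\Big\{\frac{D^0_{ij}(h-h^0)}{(h^0)^2}-\frac{D_{ij}-D^0_{ij}}{h^0}\Big\}+O(\delta^2).$$
The eigenvector equations give, entrywise,
$$\sqrt n(v_1-v^0)=n^{-1}(K^*-K^0)a^0+n^{-1}K^0(a-a^0)+O(\delta^2).$$
Combining these three expansions yields
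$$\sqrt n\,(v_{1i}-v_i^0)/\delta=-\beta_i\zeta_i+\Phi(w_i)-\varrho_i+O(\delta),\tag{7}$$
where
$$\beta_i=\frac1{nh^0}\sum_jK^0_{ij}\chi(w_i-w_j)a^0_j,\qquad \varrho_i=\frac1{nh^0}\sum_jK^0_{ij}\pi_{ij}a_j^0,$$
$$\Phi(t)=\frac1n\sum_je^{-(t-w_j)^2/h^0}\Big[\Big\{\frac{(t-w_j)^2(h-h^0)}{\delta(h^0)^2}-\frac{\zeta_j\chi(w_j-t)}{h^0}\Big\}a_j^0+\frac{a_j-a_j^0}{\delta}\Big].$$

We treat the three terms of (7) in turn.

- The $\beta_i$ depend only on $w$, and $|\beta_i|\ge c$ for $i\in J$. This is immediate in model (b). In model (a), $-\beta_i\ge cn^{-1}\sum_jw_j-Cc_1$, which is bounded below once $c_1$ is small.
- The function $\Phi$ is random, but $|\Phi|+|\Phi'|\le C$ on $[0,1]$. It is therefore uniformly within $\delta_0$ of a member of a fixed finite set $\mathcal N$, whose size does not depend on $n$.
- Given $(w,\zeta)$, the $\pi_{ij}$ with $j\neq i$ are centred and uncorrelated, and all $|\pi_{ij}|\le2$. Thus $\mathbb E(\varrho_i^2\mid w,\zeta)\le C/n$, and $\|\varrho\|\le\delta_0\sqrt n$ with probability $1-o(1)$.

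*Step 3: a volume bound.* Replace the entries of $\tilde v$ by their absolute values. Since $v_1$ is positive, the new error $\|\tilde v-v_1\|$ is at most the old sign-invariant error. Suppose it is at most $\delta_0\delta$. By (7), outside an event of probability $o(1)$, the following event $\mathcal A$ then occurs: $\Omega$ holds and, for some $\Psi\in\mathcal N$,
$$\sum_{i\in J}\big\{\beta_i\zeta_i-\Psi(w_i)+\sqrt n(\tilde v_i-v^0_i)/\delta\big\}^2\le C\delta_0^2n .$$

The event $\mathcal A$ depends only on $(w,\zeta,Y)$. Let $\mathbb Q$ be the law under which $Y\sim Q_w$ given $(w,\zeta)$. Under $\mathbb Q$, $\zeta$ is independent of $(w,Y)$. For each $\Psi$, the last display confines $(\zeta_i)_{i\in J}$ to a ball of radius $C\delta_0\sqrt{|J|}$, whose volume is at most $(C\delta_0)^{|J|}$. For small $\delta_0$ and large $n$, we obtain
$$\mathbb Q(\mathcal A)\le|\mathcal N|(C\delta_0)^{c_1n/2}\le e^{-20n}.$$
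By (F4) and (6), $\mathbb P(\mathcal A)\le1/10$. $\square$

We now verify (6) in three settings.

*The term $\sigma$.* In model (a), the divergence is at most $n\delta^2/(2\sigma^2)$. So (6) holds if $\delta\le\sigma$.

*The term $\sigma^2\sqrt r$.* Use model (b) with $U$ fixed and $k=r-1$. By $\mathrm{KL}\le\log(1+\chi^2)$, (F6) and (F5), the divergence is at most
$$\sum_i\log\mathbb E_{g_i,g_i'}\exp(\delta\zeta_i\,g_i^\top g_i'/\sigma^2)\le\frac{n\delta^2}{2k\sigma^4},$$
where $g_i'$ is an independent copy of $g_i$. So (6) holds if $\delta\le\sigma^2\sqrt{r-1}$.

*The term $\sigma^2\min\{r,\sqrt n\}\sqrt{p/n}$.* Use model (b) with $k=\min\{r-1,\lfloor\sqrt n\rfloor\}$ and $U$ uniformly distributed. Fix $(w,\zeta)$. Let $G\in\mathbb R^{n\times k}$ have rows $\sqrt{k\zeta_i}\,g_i^\top$, and put $\vartheta=\delta/(k\sigma^2)$.

Let $\Lambda_G$ be the likelihood ratio against $Q_w$ given $G$, averaged over $U$, and let $\Lambda=\mathbb E_G\Lambda_G$. Primes denote independent copies given $\zeta$. Jensen's inequality given $G$, followed by (F6), yields
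$$\mathrm{KL}\le\mathbb E_G\log\mathbb E_{Q_w}(\Lambda_G\Lambda)=\mathbb E_G\log\mathbb E_{G',U,U'}\exp\{\vartheta\operatorname{tr}(UG^\top G'U'^\top)\}.$$
Write $U=OU_0$, with $U_0$ fixed and $O$ Haar on $\mathbf e^\perp$. Lemma A.3 gives
$$\mathrm{KL}\le\mathbb E_G\log\mathbb E_{G'}\exp(\alpha\|G^\top G'\|_F^2),\qquad \alpha=\frac{3\vartheta^2}{2(p-1)}.\tag{8}$$

By (F1) and $\zeta_i\le1$, there is $C_1\ge1$ such that $\|G\|^2\le C_1n$ with probability at least $1-2e^{-n}$. Suppose $\alpha\le1/(4C_1n)$, and let $\Gamma$ be a standard Gaussian $k\times k$ matrix. When $\|G\|^2\le C_1n$, applying (F5) to the rows of $G'$ gives
$$\mathbb E_{G'}e^{\alpha\|G^\top G'\|_F^2}=\mathbb E_\Gamma\mathbb E_{G'}e^{\sqrt{2\alpha}\operatorname{tr}(\Gamma^\top G^\top G')}\le\mathbb E_\Gamma e^{\alpha\|G\Gamma\|_F^2}=\det(I-2\alpha G^\top G)^{-k/2}\le e^{2\alpha k\|G\|_F^2}.$$
We always have $\|G\|_F^2\le nk$ and $\|G'\|_F^2\le nk$. So for the remaining $G$, the logarithm in (8) is at most $\alpha n^2k^2$. Hence
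$$\mathrm{KL}\le2\alpha nk^2+2\alpha n^2k^2e^{-n}\le3\alpha nk^2\le k^2\le n .$$
Thus (6) holds if $\delta\le c\sigma^2k\sqrt{p/n}$.

Take the largest of the three admissible values of $\delta$, capped at $\delta_0$. It is at least $c\rho_s(d^\circ)$. Lemma B.2 proves the eigenvector bound, since a supremum over $U$ dominates an average. Given a matrix estimator, symmetrize it and take its leading eigenvector. As $\Delta_1\ge c$ with high probability, (F3) transfers the bound to the matrix. $\square$

### B.3 Unknown Noise Level: Proof of Theorem 3

If $r\le\sqrt n$ and $r<p$, then $d^\bullet\le2d^\circ$ and Theorem 2 applies. Three cases remain:

- **(I)** $\sqrt n<r<\min\{p,16n\}$, with $d=\min\{p,r\sqrt{p/n}\}$.
- **(II)** $16n\le r<p$, with $d=p$.
- **(III)** $r=p$, with $d=p$.

In each case $d^\bullet\le2d$ and $r\ge n^c$. Put
$$\sigma_0^2=\frac1{24s},\qquad \delta=\frac18\min\{1,\sigma_0^2d\},\qquad \lambda=\frac\delta r .$$
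Then $\rho_s(d^\bullet)\le C(\min\{1,\sigma_0\}+\delta)$. Model (a) of Section B.2 already gives the lower bound $c\min\{1,\sigma_0\}$. We may therefore assume that
$$\sigma_0\le c_2\delta/\log^3n,\tag{9}$$
where $c_2$ is a small constant chosen at the end. It suffices to prove a lower bound of order $\delta/\log^2n$.

**Lemma B.3.** There are two priors on pairs $(\Sigma',\sigma)$, indexed by $\iota\in\{0,1\}$, and numbers $0\le T_1<T_0\le\delta$ with $T_0-T_1\ge c\delta/\log^2n$, such that the following hold.

1. Under prior $\iota$, with probability $1-o(1)$,
$$\sigma^2\le2\sigma_0^2,\quad \|\Sigma'\|\le C\lambda,\quad \mathbf e^\top\Sigma'\mathbf e\le\sigma_0^2,\quad |\operatorname{tr}\Sigma'-T_\iota|\le\lambda\sqrt r\log n,$$
and, in cases (I) and (II), $\operatorname{rank}\Sigma'\le r-1$.
2. Let $Y'\in\mathbb R^{n\times p}$ have conditionally i.i.d. rows $N(0,\Sigma'+\sigma^2I)$. Its two marginal laws are at total variation distance $o(1)$.

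*Proof.* In case (III), take $(\Sigma',\sigma^2)=(\lambda I,\sigma_0^2)$ for prior 0 and $(0,\sigma_0^2+\lambda)$ for prior 1. We now treat cases (I) and (II).

*Step 1: the priors.* Let $L=\lceil C_2\log n\rceil$ with $C_2$ large. Markov's polynomial inequality states that $|Q'(0)|\le2L^2\max_{[0,1]}|Q|$ for polynomials of degree at most $L$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[0,1]$, of total variation at most $2L^2$, with
$$\int Q\,d\nu=Q'(0)\qquad\text{whenever }\deg Q\le L .\tag{10}$$
In particular, $\nu^+$ and $\nu^-$ have equal masses, at most $L^2$, and $\int t\,d\nu=1$.

Put $q=\lfloor r/2\rfloor$ and $a_*=r/(4L^2)$. For $a\in[0,a_*]$, let the list $(t_l)$ consist of $q$ ones followed by the points of a Poisson process with intensity $(a_*-a)\nu^++a\nu^-$. With independent $\xi_l\sim N(0,I_p/p)$, set
$$\Sigma'=\lambda\sum_lt_l\xi_l\xi_l^\top,\qquad \sigma^2=\sigma_0^2+a\lambda/p .$$
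Prior 0 is the choice $a=0$, and prior 1 is the choice $a=a_*$. Let $T_\iota$ be the mean of $\operatorname{tr}\Sigma'$ under prior $\iota$. Then $T_0\le\delta$ and $T_0-T_1=\lambda a_*=\delta/(4L^2)$.

The Poisson count has mean at most $r/4$, so the list has at most $r-1$ terms with probability $1-o(1)$. With probability $1-o(1)$, (F1) then gives $\|\Sigma'\|\le C\lambda$ and $\mathbf e^\top\Sigma'\mathbf e\le2\lambda r/p$. Also $\operatorname{Var}(\operatorname{tr}\Sigma')\le C\lambda^2r$ and $\lambda r/p\le\sigma_0^2/8$. With Chebyshev's inequality, this proves part 1.

*Step 2: interpolation.* Let $Z$ be a standard Gaussian matrix, $g,g_l\sim N(0,I_n)$ and $\xi\sim N(0,I_p/p)$, all independent. Put
$$B=\sigma_0Z+\sqrt\lambda\sum_{l\le q}g_l\xi_l^\top .$$
At parameter $a$, the data can be written as $Y'_a=B+S_a$, with $S_a$ independent of $B$. Here $S_a$ is Gaussian noise of variance $a\lambda/p$ plus a compound Poisson sum of independent terms $\sqrt{\lambda t}\,g\xi^\top$.

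Let $\varphi$ be smooth and compactly supported, with $|\varphi|\le1$. Define
$$\varphi_a=\mathbb E\varphi(\,\cdot+S_a),\qquad R(t)=\mathbb E\varphi_a(B+\sqrt{\lambda t}\,g\xi^\top).$$
The entries of $g\xi^\top$ are centred and uncorrelated, with variance $1/p$. Taylor's formula therefore gives $R'(0)=\frac\lambda{2p}\mathbb E\operatorname{tr}\nabla^2\varphi_a(B)$, which is the contribution of the Gaussian part of $S_a$ to the derivative in $a$. The Poisson part contributes $-\int(R(t)-R(0))\,d\nu(t)$. Since $\nu$ has total mass zero,
$$\frac d{da}\mathbb E\varphi(Y'_a)=R'(0)-\int R\,d\nu .$$
We claim that, uniformly in $a$ and $\varphi$,
$$\Big|R'(0)-\int R\,d\nu\Big|\le CL^2\big(2^{-L/2}+e^{-c\min\{n,p\}}\big).\tag{11}$$
Since $a_*\le p$, integrating (11) and taking the supremum over $\varphi$ proves part 2, once $C_2$ is large.

*Step 3: a criterion for (11).* Let $z(t)=t$ or $z(t)=1-t$. Suppose that a function $S$, continuous on $[0,1]$ and differentiable at $0$, has the following form whenever $z(t)<1$:
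$$S(t)=\mathbb E_{\mathbb Q}(\tilde\varphi\,\Lambda_{z(t)}),\qquad |\tilde\varphi|\le1,\qquad \mathbb E_{\mathbb Q}(\Lambda_z\Lambda_{z'})=\sum_{j\ge0}F_j(zz')^j,$$
where $F_j\ge0$ and $\sum j^2F_j<\infty$. For every finite signed measure $\pi$ on $[0,1]$, the Cauchy–Schwarz inequality gives
$$\Big(\int S\,d\pi\Big)^2\le\sum_jF_j\Big(\int z(t)^j\,d\pi\Big)^2 .\tag{12}$$
To include the endpoint $z=1$, replace $z$ by $\gamma z$ and let $\gamma\uparrow1$.

Choose $\pi$ so that $\int S\,d\pi=(S(u)-S(0))/u-\int S\,d\nu$, and let $u\downarrow0$. The $j$-th integral in (12) is bounded by $j+2L^2$. By (10), it tends to zero for $j\le L$. Hence
$$\Big|S'(0)-\int S\,d\nu\Big|^2\le\sum_{j>L}F_j(j+2L^2)^2 .\tag{13}$$

*Step 4: case (I).* Define $S$ like $R$, but with $(g,\xi)$ conditioned on $\|g\|^2\le2n$ and $\|\xi\|^2\le2$. The conditioned vectors remain independent and rotation invariant. Let $\Lambda_t$ be the likelihood ratio of $\sigma_0Z+\sqrt{\lambda t}\,g\xi^\top$ against $\sigma_0Z$, and absorb the rest of $B$ into $\tilde\varphi$. By (F6),
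$$\mathbb E_{\mathbb Q}(\Lambda_t\Lambda_{t'})=\mathbb E\exp\big\{\sqrt{tt'}\,\lambda\sigma_0^{-2}\langle g,g'\rangle\langle\xi,\xi'\rangle\big\}.$$
Odd moments vanish. Using (F5), $((2j-1)!!)^2\le(2j)!$ and $\lambda\le\sigma_0^2\sqrt{p/n}/8$, we obtain
$$F_j=\Big(\frac\lambda{\sigma_0^2}\Big)^{2j}\frac{\mathbb E\langle g,g'\rangle^{2j}\,\mathbb E\langle\xi,\xi'\rangle^{2j}}{(2j)!}\le\Big(\frac{16n\lambda^2}{p\sigma_0^4}\Big)^j\le4^{-j}.$$
So (13) gives (11) with $S$ in place of $R$. Applying (12) to a difference quotient alone also gives $|S'(0)|\le\sqrt{F_1}\le1$.

It remains to remove the conditioning. We have $\sup|R-S|\le Ce^{-c\min\{n,p\}}$. By Taylor's formula, $S'(0)$ equals $R'(0)$ times the conditional mean of $\|g\|^2\|\xi\|^2/n$, and this mean is $1+O(e^{-c\min\{n,p\}})$. Thus (11) holds for $R$.

*Step 5: case (II).* Given $g_1,\dots,g_q,g$, the columns of $B+\sqrt{\lambda t}\,g\xi^\top$ are i.i.d. $N(0,\sigma_0^2I+\lambda M_t/p)$, where
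$$M_t=\sum_{l\le q}g_lg_l^\top+tgg^\top .$$
Thus $R(t)=\mathbb E\tilde\varphi(M_t)$, for a function $|\tilde\varphi|\le1$ that does not depend on $t$.

Let $\theta$ be uniform on the unit sphere of $\mathbb R^{q+1}$, and put $z=1-t$. By rotation invariance, $M_t$ has the law of $\Gamma\Gamma^\top$, where $\Gamma$ has $n$ i.i.d. rows $N(0,I-z\theta\theta^\top)$ given $\theta$. Let $\Lambda_z$ be the likelihood ratio of $\Gamma$ against a standard Gaussian matrix. By (F6),
$$\mathbb E_{\mathbb Q}(\Lambda_z\Lambda_{z'})=\mathbb E\big(1-zz'\langle\theta,\theta'\rangle^2\big)^{-n/2}.$$
Since $q\ge8n$, the binomial series and (F5) give
$$F_j=\frac{(n/2)_j\,(1/2)_j}{j!\,((q+1)/2)_j}\le\prod_{i=0}^{j-1}\frac{n+2i}{8n+2i}.$$
For $i\le n$, the $i$-th factor is at most $3/10$. For $i\ge n$, it is at most $1-7n/(10i)\le(i/(i+1))^4$. Therefore $F_j\le(3/10)^j$ for $j\le n$, and $F_j\le(3/10)^n(n/j)^4$ for $j\ge n$. Now (13), with $S=R$, gives (11). $\square$

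*Completion of the proof.* Draw $(\Sigma',\sigma)$ from prior $\iota$, and let
$$x_i=w_i\mathbf e+x_i',\qquad w_i\sim N(0,1/12),\qquad x'_i\sim N(0,\Sigma'),$$
independently. With probability $1-o(1)$, this Gaussian model belongs to $\mathcal P(r,s)$, because its rank is at most $r$ and $\Theta\ge1/12\ge s\sigma^2$. The data are $Y=w\mathbf e^\top+Y'$, with $Y'$ independent of $w$. The two laws of $(w,Y)$ are therefore at total variation distance $o(1)$.

Write $D^0_{ij}=(w_i-w_j)^2$ and $h^0=\mathsf H(D^0)$. With probability $1-o(1)$, we have $c\le h^0\le C$. By Lemma B.3, (F2), Gaussian tail bounds and (9), also with probability $1-o(1)$,
$$\max_{i\ne j}|D_{ij}-D^0_{ij}-2T_\iota|\le C(\lambda\sqrt r+\sigma_0)\log n\le(Cc_2+o(1))\frac\delta{\log^2n}.$$
Let $K^{(\iota)}$ have unit diagonal and off-diagonal entries
$$K^{(\iota)}_{ij}=\exp\Big(-\frac{D^0_{ij}+2T_\iota}{h^0+2T_\iota}\Big).$$
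These two matrices depend only on $w$. By Section A.3, under prior $\iota$,
$$n^{-1}\|K^*-K^{(\iota)}\|\le(Cc_2+o(1))\,\delta/\log^2n .\tag{14}$$

Consider the indices for which $|w_i|$ is below a small constant. With probability $1-o(1)$, there are at least $cn$ of them, and every pair of them has $D^0_{ij}\le h^0/2$. For such a pair, the derivative of $(D^0_{ij}+2T)/(h^0+2T)$ in $T\in[0,1]$ is at least $c$. Hence $K^{(1)}_{ij}-K^{(0)}_{ij}\ge c(T_0-T_1)$. Testing against the indicator vector of these indices gives
$$n^{-1}\|K^{(1)}-K^{(0)}\|\ge4c_3\delta/\log^2n,$$
where $c_3>0$ does not depend on $c_2$.

Choose $c_2$ so that the right side of (14) is less than $c_3\delta/\log^2n$. An estimator with error below $c_3\delta/\log^2n$ then identifies $\iota$, by selecting the nearer of $K^{(0)}$ and $K^{(1)}$. But the two error probabilities of any test based on $(w,Y)$ sum to at least $1-o(1)$. Under one of the priors, the estimation error is therefore at least $c_3\delta/\log^2n$ with probability at least $1/2-o(1)$. $\square$

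### B.4 Extensions: Proofs of Corollary 4 and Theorem 5

*Proof of Corollary 4.* For a deterministic bandwidth, [19, Theorem 7 and Proposition 10] gives $\max_k|\mu_k-\gamma_k|\le C\sqrt{t/n}$ with probability at least $1-2e^{-t}$. Both sets of eigenvalues are 1-Lipschitz in $\log h$. By Lemma A.2, $h\in[c\Theta,C\Theta\log n]$ with high probability. A union bound over a grid of mesh $1/n$ in $\log h$ therefore gives $\max_k|\mu_k-\gamma_k|\le C\sqrt{\log n/n}$ at the random bandwidth. Both claims now follow from Theorem 1. $\square$

*Proof of Theorem 5.* Put $\bar\rho=\rho\log n$ and $s_{ij}=(D_{ij}/\Theta)^{1/2}$. Since $f$ is bounded, we may assume that $\bar\rho$ is small. By (5) and Lemma A.2, with high probability $\hat h\ge h/2\ge c\Theta$ and, for $i\neq j$,
$$\Big|\sqrt{\hat D_{ij}/\hat h}-\sqrt{D_{ij}/h}\Big|\le C\min\{\sqrt{\bar\rho},\ \bar\rho/s_{ij}\}+C\bar\rho\sqrt{\log n}.\tag{15}$$

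Condition on $x_i$, and apply Assumption 1(2) and Chernoff's inequality. With high probability, for all $i$ and all $t=2^l\log n/n\le2$ with integer $l\ge0$, at most $Cnt$ indices $j$ satisfy $s_{ij}\le t$. Summing over these dyadic ranges bounds each row average of the right side of (15) by
$$C\sqrt{\bar\rho}\,\frac{\log n}n+C\bar\rho\log n\le C(\rho+\sqrt\rho/n)\log^2n .$$
By Hölder continuity and Jensen's inequality, each row average of $|\hat K_{ij}-K^*_{ij}|$ is at most $C$ times the $\tau$-th power of this quantity. The operator norm of a symmetric matrix is at most its largest absolute row sum, which completes the proof. $\square$

## Appendix C. Some Further Discussions

For unknown $\sigma$ and $p\gg n$, the optimal factor rises from order $\sqrt{np}$ to order $p$ somewhere in $c_0n<r<16n$. We have not located this transition. Nor have we determined the exact logarithmic factors in Theorem 3 or for the percentile bandwidth. The constant $\mathsf b$ has not been optimized.

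The lower bounds concern the Gaussian kernel and the class in Assumption 1. For $r>\sqrt n$ or $r=p$, the proof of Theorem 3 uses only Gaussian and one-dimensional signals. It therefore remains valid if independent principal coordinates are imposed, as in [7]. Model (b) in the proof of Theorem 2 has dependent coordinates, so a faster rate may be possible under that extra restriction in the other cases.
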